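\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Ex}{Example}[section]
\newtheorem{Ass}{Assumption}[section]
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title[Controllability by one actuator and an irregular drift]{Approximate controllability of a non-autonomous wave equation on the circle by one actuator and an irregular drift}
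\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the equation $y_{tt}=y_{\xi\xi}+b(t)y_\xi+g(\xi)u(t)$ on the circle of length $2\pi$, with a given bounded drift $b$ and one scalar control $u$. For $b=0$ it is never approximately controllable. We first show that if $b$ fails to be real analytic at a single point of the control interval, however short, then every real analytic $g$ with nonzero Fourier coefficients gives approximate controllability of position and velocity. The reason is a regularity theorem: a nonzero free solution which is analytic in space can vanish along the line $\xi=0$ only if $b$ is analytic. Next, let $|\widehat g(n)|\asymp(1+|n|)^{-k-1}$ for an integer $k\ge1$. Then the position is approximately controllable in $\rL^2$ in the least possible time $\pi$ if and only if $b$ is of class $\rH^k$ on no subinterval, whereas a nonzero constant drift needs the time $2\pi$. Finally, we characterize the drifts for which no single actuator controls position and velocity. They are all analytic, and for control times below $2\pi$ they are dense among the continuous functions.
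\end{abstract}

\maketitle

\section{Introduction}\label{intro}

A distributed system is usually driven through finitely many actuators, and one wants to know how many are needed and for how long they must act. For autonomous systems, the multiplicity of the eigenvalues bounds their number from below (cf. \cite{Fa,Tr}). The wave equation on a circle has double eigenvalues, so one actuator is never enough for it. For non-autonomous systems this spectral test is not available.

Arora, Singh, Mohan and Dabas \cite{ASMD} studied the approximate controllability of second order non-autonomous impulsive equations, taking that of the linear part as a hypothesis. Their model problem (see also \cite{HR}) has the linear part $y_{tt}=y_{\xi\xi}+b(t)y_\xi+\rB u$ on the circle, where $b$ is merely continuous and $\rB$ is an integral operator. They verify the hypothesis when $\rB$ is injective, and then $b$ plays no role. However, the kernel $1+\xi^2+\zeta^2$ which they propose has rank two, and on the nonconstant Fourier modes it acts as a single actuator. This leads to the question of the present article: \emph{which drifts $b$ make one actuator sufficient, and in what time?}

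The closest results that we know concern coupled wave equations. Indeed, the even and odd parts of $y$ solve two wave equations coupled through $b(t)\partial_\xi$. Cui, Laurent and Wang \cite{CLW} characterized observability up to a compact remainder for systems with time-dependent coupling on closed manifolds, and obtained unique continuation results in the autonomous case. Ammar Khodja and Mokhtari \cite{AKM} characterized the same weak observability for two strings with one boundary control and a first order coupling of class $\rC^1$. They showed that it takes at least twice the time needed for one string, and they studied unique continuation for constant, autonomous and cascade couplings. Approximate controllability is exactly a unique continuation property, and our coupling is neither autonomous nor of cascade type. For autonomous strings with point actuators, we refer to \cite{DZ} and the recent work \cite{AS}.

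Irregular coefficients are usually an obstacle to the control of waves (cf. \cite{FZ}). That irregularity in time can help is known from the theory of randomly forced equations. Hairer and Mattingly \cite{HM} exploited the roughness of Brownian paths, and Kuksin, Nersesyan and Shirikyan \cite{KNS} used \emph{observable} forces to prove the approximate controllability of linearized parabolic equations. These forces are irregular on every time interval. For the heat equation, a drift $b(t)$ amounts to a moving actuator, and one can use the analyticity of solutions in both variables; see Castro and Zuazua \cite{CZ} for moving controls. The drift in the wave equation cannot be removed in that way.

With this background, we consider the system
\begin{equation}\label{sys}
y_{tt}=y_{\xi\xi}+b(t)y_\xi+\rB u(t),\qquad t\in J=[0,T],\quad \xi\in\T=\R/2\pi\mathbb{Z},
\end{equation}
where
\begin{itemize}
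\item the state $(y,y_t)$ lies in $\HH^s:=\rH^s(\T;\mathbb{C})\times\rH^{s-1}(\T;\mathbb{C})$, for a fixed $s\in\R$,
\item the drift $b\in\rL^\infty(J;\R)$ is given and is not a control,
\item $\mathbb{U}$ is a Hilbert space, $\rB\in\mathcal{L}(\mathbb{U};\rH^{s-1}(\T))$ and $u\in\rL^2(J;\mathbb{U})$,
\item by \emph{one actuator} $g$ we mean that $\mathbb{U}=\mathbb{C}$ and $\rB u=ug$.
\end{itemize}
We obtain the following answers.
\begin{enumerate}
\item One singular instant is enough. If $b$ is not analytic at some point of $J$, then every analytic actuator with nonzero Fourier coefficients approximately controls the state, whatever $T>0$ is (Theorem \ref{thm:main}). Examples are $b(t)=|t-T/2|$ and $b(t)=e^{-1/t}$.
\item For actuators whose Fourier coefficients are of exact order $|n|^{-k-1-s}$, with an integer $k\ge0$, controllability in the least time allowed by the speed of propagation holds if and only if $b$ is nowhere $\rH^k$ (Theorem \ref{thm:time}). A nonzero constant drift takes exactly twice as long (Proposition \ref{prop:const}).
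\item Two actuators always suffice for the state. Two are needed exactly when a nonzero free solution with finitely many Fourier modes vanishes on the line $\xi=0$. Such drifts are analytic, and they are dense in $\rC(J;\R)$ if $T<2\pi$ (Theorem \ref{thm:number}).
\end{enumerate}
To our knowledge these statements are new. They involve no condition on the sign, size or mean of $b$.

The main difficulty is in (1). If a free solution $z$ vanishes on the line $\xi=0$, then $z_{\xi\xi}+bz_\xi=0$ there. Where $z_\xi\ne0$, one can solve for $b$ and gain regularity, in the spirit of \cite{KNS}. This says nothing about an isolated singularity of $b$, which may sit at a zero of $z_\xi$ of any order. At such a zero the equation for $b$ is of Fuchsian type, and could conceivably have solutions behaving like fractional powers. We exclude them for all orders by an explicit factorization of the linearized equation.

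Section \ref{pre} collects facts on propagation and duality. Section \ref{main} contains the regularity theorem and the controllability results. In Section \ref{appl}, we return to the example of \cite{ASMD}.

\section{Preliminaries}\label{pre}

\subsection{Evolution operator and characteristics}
The wave equation generates a group on $\HH^s$, and $(y_0,y_1)\mapsto(0,b(t)y_0')$ is a bounded perturbation. By Duhamel's formula and iteration, data in $\HH^s$ at any time and a source in $\rL^1(J;\rH^{s-1})$ determine a unique solution with $(y,y_t)\in\rC(J;\HH^s)$. It depends continuously on the data and the source, and analytically on $b\in\rL^\infty(J)$. A solution of this class of the free equation
\begin{equation}\label{free}
z_{tt}=z_{\xi\xi}+b(t)z_\xi
\end{equation}
is called an \emph{$\HH^s$-solution}. The evolution operator $\mathcal{S}(t,\sigma)$ maps $f$ to $z(t)$, where $z$ has data $(0,f)$ at time $\sigma$. The Fourier coefficients of a solution satisfy $a_n''=(-n^2+inb)a_n$, so Fourier multipliers map solutions to solutions. We regard $\HH^2$-solutions as periodic $\rC^1$ functions on $J\times\R$.

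Let $z$ be any $\rC^1$ function, periodic or not, which solves \eqref{free} in the sense of distributions. Then $p_\pm=z_t\pm z_\xi$ satisfy $(\partial_t\mp\partial_\xi)p_\pm=bz_\xi$, and hence
\begin{equation}\label{char}
p_\pm(t,\xi)=p_\pm\big(t',\xi\pm(t-t')\big)+\int_{t'}^tb(\sigma)z_\xi\big(\sigma,\xi\pm(t-\sigma)\big)\dd\sigma .
\end{equation}
This holds on almost every characteristic, and then on all of them by continuity. The next two lemmas use the classical exchange of the roles of $t$ and $\xi$ (cf. \cite{DZ,SZ}). We write $\nabla z=(z_t,z_\xi)$ and
$$D_\rho=\{(t,\xi):|t-\rho|+|\xi|\le\rho\}.$$

\begin{lem}\label{lem:char}
Let $b$ be bounded and let $z$ be a $\rC^1$ solution of \eqref{free}.
\begin{itemize}
\item[(i)] If $z$ and $\nabla z$ vanish on one of the two diagonals of $D_\rho$, then $z=0$ in $D_\rho$.
\item[(ii)] If $z$ is defined on $J\times\R$, then $\norm{\nabla z(\cdot,0)}_{\rL^2(J)}\le C\sup_{t\in J}\norm{\nabla z(t,\cdot)}_{\rL^2(-T,T)}$.
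\item[(iii)] If $z$ is defined on $\R^2$, then $\norm{\nabla z(t,\cdot)}_{\rL^2(-a,a)}\le C_a\sup_{|\xi|\le a}\norm{\nabla z(\cdot,\xi)}_{\rL^2(\R)}$ for all $t\in\R$ and $a>0$.
\end{itemize}
\end{lem}
\begin{proof}
Both characteristics through a point of $D_\rho$ reach the given diagonal inside $D_\rho$. Let $\mu(r)$ be the maximum of $|p_+|+|p_-|$ over the points of $D_\rho$ at distance $r$ from that diagonal. Then \eqref{char} gives $\mu(r)\le\norm{b}_\infty\int_0^r\mu$, and (i) follows from Gronwall's lemma. For (ii), take $\xi=t'=0$ in \eqref{char} and apply Minkowski's inequality. For (iii), do the same with $t'=t\pm\xi$, parametrizing the integral by the space variable.
\end{proof}

\begin{lem}\label{lem:side}
Let $k\ge0$ be an integer, $b\in\rL^\infty(\R;\R)$ and $v\in\rC_c^\infty(\R)$. Suppose that $b$ is of class $\rH^k$ near $\operatorname{supp}v$. Then \eqref{free} has a $\rC^1$ solution $z^v$ on $\R^2$, linear in $v$ and real for real $v$, such that
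$$z^v(\cdot,0)=0,\qquad z^v_\xi(\cdot,0)=v,\qquad (z^v,z^v_t)(t,\cdot)\in\rH^{k+2}_{\rm loc}(\R)\times\rH^{k+1}_{\rm loc}(\R)\ \text{ for all }t.$$
If $b$ is even and $v$ is odd about $t=\rho$, then $z^v(\rho,\cdot)=0$.
\end{lem}
\begin{proof}
The operator $\mathcal{A}(\psi_0,\psi_1)=(\psi_1,\psi_0''-b\psi_1)$, acting on functions of $t$ with domain $\rH^2(\R)\times\rH^1(\R)$, generates a group on $\rH^1(\R)\times\rL^2(\R)$. Define $(z^v,z^v_\xi)(\cdot,\xi)=e^{\xi\mathcal{A}}(0,v)$.

Put $v_0=0$, $v_1=v$ and $v_{j+2}=v_j''-bv_{j+1}$. By induction, $v_j$ belongs to $\rH^{k+2-j}(\R)$ and is supported in $\operatorname{supp}v$ for $j\le k+2$. Thus $\mathcal{A}^j(0,v)=(v_j,v_{j+1})$ lies in the domain of $\mathcal{A}$ for $j\le k$, and
$$\xi\mapsto e^{\xi\mathcal{A}}(0,v)\quad\text{belongs to}\quad\rC^{k+1}(\R;\rH^1\times\rL^2)\cap\rC^k(\R;\rH^2\times\rH^1).$$
Hence $\partial_\xi^jz^v$ is a $\rC^1$ solution for $j\le k$, and $\xi\mapsto\nabla\partial_\xi^kz^v(\cdot,\xi)$ is of class $\rC^1$ with values in $\rL^2(\R)$. Lemma \ref{lem:char}(iii), applied to the difference quotients of $\partial_\xi^kz^v$ in $\xi$, gives $\nabla\partial^k_\xi z^v(t,\cdot)\in\rH^1_{\rm loc}(\R)$. For the last assertion, note that $\mathcal{A}$ commutes with the reflection about $\rho$.
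\end{proof}

\subsection{Duality and assumptions}
\begin{Def}
The system \eqref{sys} is \emph{state controllable} if the final states $(y(T),y_t(T))$ reachable from rest are dense in $\HH^s$. It is \emph{position controllable} if the corresponding positions $y(T)$ are dense in $\rH^s$.
\end{Def}
Thus controllability always means approximate controllability, and by linearity the initial state is irrelevant. The notion used in \cite{ASMD} is the density of the positions in $\rL^p(\T)$, $2\le p<\infty$. For $p=2$ it is position controllability with $s=0$, and for every such $p$ it follows from position controllability with $s=1$.

We write $\langle f,h\rangle=\sum_n\widehat f(n)\widehat h(n)$, and $g*f$ denotes the distribution with Fourier coefficients $\widehat g(n)\widehat f(n)$. If $g\in\rH^{s-1}$ and $\varphi$ is an $\HH^{1-s}$-solution, then $g*\varphi$ is a continuous solution of \eqref{free} and $(g*\varphi)(t,0)=\langle g,\varphi(t)\rangle$.

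\begin{Def}
A continuous periodic solution $z$ of \eqref{free} is \emph{nodal} if $z(t,0)=0$ for all $t\in J$. An $\HH^{1-s}$-solution $\varphi$ is \emph{invisible} if $g*\varphi$ is nodal for every $g\in\operatorname{Ran}\rB$.
\end{Def}

\begin{lem}\label{lem:dual}
The annihilator of the reachable states is identified with the space of invisible solutions. The annihilator of the reachable positions is identified with the space of invisible solutions satisfying $\varphi(T)=0$. In each case, controllability holds if and only if this space is zero.
\end{lem}
\begin{proof}
Let $y$ start from rest and let $\varphi$ be an $\HH^{1-s}$-solution. Integrating by parts in each Fourier mode and summing, we get
$$\langle y_t(T),\varphi(T)\rangle-\langle y(T),\varphi_t(T)\rangle=\int_0^T\langle\rB u(t),\varphi(t)\rangle\dd t .$$
Every bounded functional on $\HH^s$ is given by the left side for exactly one $\varphi$. It depends only on the position precisely when $\varphi(T)=0$. The right side vanishes for all $u$ precisely when $\varphi$ is invisible.
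\end{proof}

\begin{rem}\label{rem:refl}
In the position problem, we extend $b$ to $[0,2T]$ evenly about $T$. Solutions vanishing at time $T$ then extend as odd functions of $t-T$, and nodal ones remain nodal. To treat both problems together, we set
$$(\rho,T_*)=(T/2,\,2\pi)\ \text{ for the state},\qquad(\rho,T_*)=(T,\,\pi)\ \text{ for the position}.$$
Both problems are then posed on $[0,2\rho]$, and $T/T_*=\rho/\pi$.
\end{rem}

We call $b$ \emph{smooth} (\emph{analytic}) \emph{at} $t_0\in J$ if it agrees almost everywhere, on a neighborhood of $t_0$ in $J$, with a function which is $\rC^\infty$ (real analytic) on a neighborhood of $t_0$ in $\R$. We call $b$ \emph{nowhere $\rH^k$} if $b|_I\notin\rH^k(I)$ for every nonempty open interval $I\subset J$. The following conditions on an actuator are used only where indicated.

\begin{Ass}\leavevmode
\begin{itemize}
\item[\textit{(H0)}] $\widehat g(n)\ne0$ for every $n\in\mathbb{Z}$.
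\item[\textit{(H1)}] $g\in\rC^\infty(\T)$ is nonconstant and quasi-analytic: $\sum_j\norm{g^{(j)}}_{\rL^2}/\norm{g^{(j+1)}}_{\rL^2}=\infty$.
\item[\textit{(H2)}] There are an integer $k\ge0$ and $c,C>0$ with $c\le(1+|n|)^{k+1+s}|\widehat g(n)|\le C$ for all $n$.
\end{itemize}
\end{Ass}
Condition \textit{(H0)} is necessary for either kind of controllability by one actuator, because a mode with $\widehat g(n)=0$ is not affected by the control.

\section{Approximate Controllability by One Actuator}\label{main}

\subsection{Regularity forced by a nodal line}
The following result is the core of the article. A smooth function is called flat at a point if its Taylor series there is zero.

\begin{thm}\label{thm:reg}
Let $b\in\rL^\infty(J)$, let $z$ be a nodal solution and let $t_0\in J$. Suppose that $z(t_0,\cdot)$ and $z_t(t_0,\cdot)$ belong to $\rC^\infty(\T)$ and are not both flat at $\xi=0$. Then $b$ is smooth at $t_0$. If, in addition, these two functions are analytic near $\xi=0$, then $b$ is analytic at $t_0$.
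\end{thm}
\begin{proof}
We rescale around $(t_0,0)$ and apply the implicit function theorem with the scale as a parameter. This device is familiar from parabolic regularity theory (cf. Angenent \cite{An}); the point specific to our problem is Step (3). We translate time so that $t_0=0$, and put $J_0=J-t_0$. Note that $z$ is an $\HH^l$-solution for every $l$.

\medskip\noindent\textbf{Step (1):} \emph{Rescaling.} For a bounded function $\beta$, define
$$(\mathcal{G}_\beta Z)(\tau,x)=\frac12\int_0^\tau\beta(\sigma)\big[Z(\sigma,x+\tau-\sigma)-Z(\sigma,x-\tau+\sigma)\big]\dd\sigma .$$
D'Alembert's formula with the source $bz_\xi$ reads
$$z(t,\xi)=F_+(t+\xi)+F_-(t-\xi)+(\mathcal{G}_bz)(t,\xi),\qquad F_\pm(r)=\frac12z(0,\pm r)\pm\frac12\int_0^{\pm r}z_t(0,\xi)\dd\xi .$$
The functions $F_\pm$ vanish at $0$ and are not both flat there. Hence
$$F_\pm(r)=c_\pm r^m+r^{m+1}R_\pm(r),\qquad m\ge1,\quad(c_+,c_-)\ne(0,0),$$
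where $R_\pm$ are smooth, and are analytic near $0$ in the analytic case.

Let $\Delta=\{(\tau,x):0\le\tau\le1,\ \tau+|x|\le2\}$. For $\eps\in J_0\setminus\{0\}$, of either sign, put
$$Z^\eps(\tau,x)=\eps^{-m}z(\eps\tau,\eps x),\qquad b^\eps(\tau)=\eps\,b(\eps\tau).$$
Then, on $\Delta$,
\begin{equation}\label{scaled}
Z^\eps=P+E(\eps)+\mathcal{G}_{b^\eps}Z^\eps,
\end{equation}
where
$$P=c_+(\tau+x)^m+c_-(\tau-x)^m,\qquad E(\eps)=\eps\sum_\pm(\tau\pm x)^{m+1}R_\pm\big(\eps(\tau\pm x)\big).$$
For $0\le\sigma\le\tau$, we have
\begin{equation}\label{cone}
\sigma+|x\pm(\tau-\sigma)|\le\tau+|x| .
\end{equation}
So $\mathcal{G}_\beta$ acts on $\rC(\Delta)$ with norm at most $\norm{\beta}_{\rL^\infty(0,1)}$. As $b^\eps\to0$ in $\rL^\infty(0,1)$, equation \eqref{scaled} has a unique continuous solution for small $\eps$, and $Z^\eps\to P$ uniformly. Since $z$ is nodal, $P(\tau,0)=0$, that is, $c_-=-c_+$. After multiplying $z$ by a constant, we may assume that
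\begin{equation}\label{P}
P=\frac{(\tau+x)^m-(\tau-x)^m}{2m},\qquad\text{so that}\quad P_x(\tau,0)=\tau^{m-1},\quad P_{xx}(\tau,0)=0 .
\end{equation}

\medskip\noindent\textbf{Step (2):} \emph{An equation for $b^\eps$.} Let $\mathbb{Y}$ be the Banach space of functions $W$ such that $W,W_x,W_{xx}\in\rC(\Delta)$ and
$$\norm{W}_{\mathbb{Y}}=\max_{0\le j\le2}\ \sup_{\Delta\setminus\{(0,0)\}}\frac{|\partial_x^jW(\tau,x)|}{(\tau+|x|)^{m+1-j}}<\infty .$$
The operator $\mathcal{G}_\beta$ commutes with $\partial_x$. By \eqref{cone}, a bound $|Z|\le(\tau+|x|)^l$ with $l\ge0$ implies $|\mathcal{G}_\beta Z|\le\norm{\beta}_\infty\tau(\tau+|x|)^l$. Therefore $\norm{\mathcal{G}_\beta}_{\mathcal{L}(\mathbb{Y})}\le\norm{\beta}_\infty$, and $\beta\mapsto\mathcal{G}_\beta P$ is a bounded linear map from $\rL^\infty(0,1;\mathbb{C})$ to $\mathbb{Y}$. (If $m=1$, then $P_{xx}=0$.)

The maps $R\mapsto(\tau\pm x)^{m+1}R(\tau\pm x)$ are bounded from $\rC^2([-2,2])$ to $\mathbb{Y}$. Consequently $\eps\mapsto E(\eps)\in\mathbb{Y}$ is of class $\rC^\infty$, with $E(0)=0$. In the analytic case it extends holomorphically to small complex $\eps$.

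For small $\eps$ and $\norm{\beta}_\infty<1$, we now define
\begin{align*}
W(\eps,\beta)&=(\mathrm{I}-\mathcal{G}_\beta)^{-1}\big(E(\eps)+\mathcal{G}_\beta P\big)\in\mathbb{Y},\\
\Phi(\eps,\beta)(\tau)&=\beta(\tau)+\tau^{1-m}\big[W_{xx}(\tau,0)+\beta(\tau)W_x(\tau,0)\big],\qquad W=W(\eps,\beta).
\end{align*}
By the definition of $\mathbb{Y}$, the map $\Phi$ takes values in $\rL^\infty(0,1)$. It is of class $\rC^\infty$, it is holomorphic in the analytic case, and $\Phi(0,0)=0$.

Uniqueness in \eqref{scaled} gives $Z^\eps=P+W(\eps,b^\eps)$. As $z$ is nodal, \eqref{free} yields $z_{\xi\xi}(t,0)+b(t)z_\xi(t,0)=0$ for almost every $t$. In view of \eqref{P}, this means that
\begin{equation}\label{Phi}
\Phi(\eps,b^\eps)=0\qquad\text{for all small }\eps\in J_0\setminus\{0\}.
\end{equation}

\medskip\noindent\textbf{Step (3):} \emph{The operator $L=\partial_\beta\Phi(0,0)$ is invertible on $\rL^\infty(0,1)$.} We have $W(0,0)=0$ and $\partial_\beta W(0,0)\beta=\mathcal{G}_\beta P$. Thus $L\beta=\beta+\tau^{1-m}(\mathcal{G}_\beta P_{xx})(\tau,0)$. If $m\le2$, then $L=\mathrm{I}$. If $m\ge3$, then
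$$\tau^{m-1}(L\beta)(\tau)=\tau^{m-1}\beta(\tau)+\frac{m-1}{2}\int_0^\tau\beta(\sigma)\big[\tau^{m-2}-(2\sigma-\tau)^{m-2}\big]\dd\sigma .$$
The norm of $L-\mathrm{I}$ grows with $m$, so we cannot invert $L$ directly by a Neumann series. However, the right side is the derivative of $\frac12\int_0^\tau\beta(\sigma)[\tau^{m-1}+(2\sigma-\tau)^{m-1}]\dd\sigma$. Integrating and dividing by $\tau^{m-1}$, we find
$$\tau^{1-m}\int_0^\tau\sigma^{m-1}(L\beta)(\sigma)\dd\sigma=\frac12\int_0^\tau\beta(\sigma)\Big[1+\Big(\frac{2\sigma}{\tau}-1\Big)^{m-1}\Big]\dd\sigma .$$
Differentiation of this identity gives
\begin{equation}\label{factor}
(\mathrm{I}-\mathcal{H})L=\mathrm{I}-\mathcal{K},
\end{equation}
where
\begin{align*}
(\mathcal{H}\beta)(\tau)&=(m-1)\int_0^1\theta^{m-1}\beta(\theta\tau)\dd\theta,\\
(\mathcal{K}\beta)(\tau)&=(m-1)\int_0^1\theta(2\theta-1)^{m-2}\beta(\theta\tau)\dd\theta .
\end{align*}
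Here $\norm{\mathcal{H}}\le(m-1)/m<1$. By the symmetry $\theta\mapsto1-\theta$,
$$\norm{\mathcal{K}}\le(m-1)\int_0^1\theta|2\theta-1|^{m-2}\dd\theta=\frac{m-1}{2}\int_0^1|2\theta-1|^{m-2}\dd\theta=\frac12 .$$
Hence $\mathrm{I}-\mathcal{H}$ and $\mathrm{I}-\mathcal{K}$ are invertible, and by \eqref{factor} so is $L$.

\medskip\noindent\textbf{Step (4):} \emph{Conclusion.} By the implicit function theorem, the zeros of $\Phi$ near $(0,0)$ form the graph of a map $\eps\mapsto\beta_\eps\in\rL^\infty(0,1)$. This map is $\rC^\infty$, and holomorphic in the analytic case. From \eqref{Phi} and $b^\eps\to0$, we get $b^\eps=\beta_\eps$ for all small $\eps\in J_0\setminus\{0\}$. Therefore
$$\int_0^\eps b(t)\dd t=\int_0^1b^\eps(\tau)\dd\tau=\int_0^1\beta_\eps(\tau)\dd\tau .$$
The right side is smooth, respectively analytic, on a full neighborhood of $\eps=0$. Differentiating in $\eps$ completes the proof.
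\end{proof}

\subsection{Controllability in arbitrary time}
\begin{thm}\label{thm:main}
Let $T>0$, $s\in\R$ and $b\in\rL^\infty(J;\R)$.
\begin{itemize}
\item[(i)] Suppose that $b$ is not analytic at some point of $J$ and that $\operatorname{Ran}\rB$ consists of analytic functions on $\T$. Let $\Lambda$ be the set of $n\in\mathbb{Z}$ such that $\widehat g(n)\ne0$ for some $g\in\operatorname{Ran}\rB$. Then the closure of the states reachable from rest consists of all elements of $\HH^s$ with Fourier spectrum in $\Lambda$. In particular, one analytic actuator gives state controllability if and only if it satisfies (H0).
\item[(ii)] Suppose that $b$ is not smooth at some point of $J$. Then every actuator satisfying (H0) and (H1) gives state controllability.
\end{itemize}
\end{thm}
\begin{proof}
Let $t_0$ be the point in question, let $\varphi$ be invisible and let $g\in\operatorname{Ran}\rB$. Then $z=g*\varphi$ is nodal.

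In case (i), the Fourier coefficients of $z(t_0,\cdot)$ and $z_t(t_0,\cdot)$ decay exponentially, so both functions are analytic. By Theorem \ref{thm:reg}, they are flat at $0$. Hence they vanish, and $z=0$. It follows that $\widehat\varphi(t,n)=0$ for all $n\in\Lambda$. Conversely, every $\varphi$ with this property is invisible. Lemma \ref{lem:dual} gives the claim.

In case (ii), both functions are again flat at $0$. For some fixed integer $l$, their derivatives of order $j\ge1$ are bounded by $CM_j$, where $M_j=\norm{g^{(j+l)}}_{\rL^2}$. The sequence $(M_j)$ is logarithmically convex, and $\sum_jM_j/M_{j+1}=\infty$ by \textit{(H1)}. By the Denjoy--Carleman theorem \cite[Theorem 19.11]{Ru}, a function obeying such bounds and flat at one point is zero. Thus $z=0$, and \textit{(H0)} gives $\varphi=0$.
\end{proof}

\subsection{Actuators of finite smoothness and the minimal time}
For less regular actuators, the finite speed of propagation matters. We begin with the nondegenerate counterpart of Theorem \ref{thm:reg}, keeping an exact count of derivatives.

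\begin{lem}\label{lem:boot}
Let $k\ge1$ be an integer, let $z$ be a nodal $\HH^{k+2}$-solution, and let $I\subset J$ be an open interval such that $z_\xi(t,0)\ne0$ on $\overline I$. Then $b\in\rH^k(I)$.
\end{lem}
\begin{proof}
The Fourier partial sums $z^N$ are solutions, and $(z^N,z^N_t)\to(z,z_t)$ in $\rC(J;\HH^{k+2})$. We apply Lemma \ref{lem:char}(ii) to $\partial_\xi^j(z^N-z^M)$ for $j\le k+1$. It shows that $\partial_\xi^jz^N(\cdot,0)$ converges to a function $v_j$, in $\rH^1(J)$ if $j\le k+1$ and in $\rL^2(J)$ if $j=k+2$. Passing to the limit in \eqref{free}, we obtain
\begin{equation}\label{chain}
v_j''=v_{j+2}+bv_{j+1},\qquad0\le j\le k .
\end{equation}
Since $v_0=0$, we have $b=-v_2/v_1$ on $I$. Consider the statement
$$(S_l):\qquad v_j\in\rH^{\min\{l,\,k+2-j\}}(I)\quad\text{for }0\le j\le k+2 .$$
We have just proved $(S_1)$. Suppose that $(S_l)$ holds with $1\le l\le k$. Then $v_1,v_2\in\rH^l(I)$, so $b\in\rH^l(I)$. The right side of \eqref{chain} then lies in $\rH^{\min\{l,k-j\}}(I)$. This gives $(S_{l+1})$, the cases $j=k+1,k+2$ being contained in $(S_1)$. Hence $(S_k)$ holds, and $b\in\rH^k(I)$.
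\end{proof}

The next two results hold both for state controllability, with $T_*=2\pi$, and for position controllability, with $T_*=\pi$.

\begin{thm}\label{thm:time}
Let $b\in\rL^\infty(J;\R)$ and consider one actuator $g$ satisfying (H2).
\begin{itemize}
\item[(i)] If $T<T_*$, the system is not controllable.
\item[(ii)] If $T\ge T_*$ and $b$ is nowhere $\rH^k$, the system is controllable.
\item[(iii)] If $T=T_*$, the system is controllable only if $b$ is nowhere $\rH^k$.
\end{itemize}
When controllability fails in (i) or (iii), the annihilator is infinite dimensional.
\end{thm}
\begin{proof}
By \textit{(H2)}, the map $\varphi\mapsto g*\varphi$ is a bijection from the $\HH^{1-s}$-solutions onto the $\HH^{k+2}$-solutions. By Lemma \ref{lem:dual} and Remark \ref{rem:refl}, the annihilator is thus identified with the space of nodal $\HH^{k+2}$-solutions $z$ on $[0,2\rho]$. In the position problem, we also require that $z(\rho,\cdot)=0$.

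\medskip\noindent\textbf{Step (1):} \emph{Proof of (i).} Here $\rho<\pi$. Take any $f\in\rC^\infty(\T)$ vanishing on $[-\rho,\rho]$. By Lemma \ref{lem:char}(i), the solution with data $(0,f)$ at time $\rho$ vanishes in $D_\rho$, so it is nodal.

\medskip\noindent\textbf{Step (2):} \emph{Proof of (ii).} As $b$ is bounded, the hypothesis forces $k\ge1$. Let $z$ be nodal. By Lemma \ref{lem:boot}, the continuous function $z_\xi(\cdot,0)$ vanishes on $J$, and hence on $[0,2\rho]$. Lemma \ref{lem:char}(i) gives $z=0$ in $D_\rho$. Since $\rho\ge\pi$, the data of $z$ at time $\rho$ vanish on a full period. Thus $z=0$.

\medskip\noindent\textbf{Step (3):} \emph{Proof of (iii).} Here $\rho=\pi$. Suppose that $b\in\rH^k(I)$ for a nonempty open interval $I\subset J$, and extend $b$ by zero outside $[0,2\pi]$. Take $v\in\rC_c^\infty(I)$, and in the position problem extend it oddly about $\pi$. By Lemma \ref{lem:side}, the data $(z^v,z^v_t)(\pi,\cdot)$ belong to $\rH^{k+2}(-\pi,\pi)\times\rH^{k+1}(-\pi,\pi)$. They define an element of $\HH^{k+2}$ if their derivatives up to the orders $k+1$ and $k$, respectively, agree at $\xi=\pm\pi$.

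These are $2k+3$ linear conditions, so they hold for an infinite dimensional space of functions $v$. For such $v$, let $z$ be the periodic solution with these data at time $\pi$. By Lemma \ref{lem:char}(i), $z=z^v$ in $D_\pi$. Hence $z$ is nodal and $z_\xi(\cdot,0)=v$, so the map $v\mapsto z$ is injective. In the position problem, we also have $z(\pi,\cdot)=0$.
\end{proof}

\begin{rem}
Suppose that $b$ is smooth at no point and that $T\ge T_*$. Then every $g\in\rC^\infty(\T)$ satisfying \textit{(H0)} gives controllability. Indeed, Lemma \ref{lem:boot} applies to a nodal solution $g*\varphi$ for all $k$ with the same interval $I$, and Step (2) can be repeated.
\end{rem}

\begin{prop}\label{prop:const}
Let $b$ be constant and let $g$ satisfy (H2). Then the system is controllable if and only if $b\ne0$ and $T\ge2T_*$. Otherwise the annihilator is infinite dimensional.
\end{prop}
\begin{proof}
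If $z$ solves \eqref{free}, so does $\tilde z(t,\xi)=-e^{-b\xi}z(t,-\xi)$. If $z$ is nodal, then $z-\tilde z$ and its gradient vanish on the line $\xi=0$. Conversely, $z=\tilde z$ on that line means that $z$ is nodal. Applying Lemma \ref{lem:char}(i) with both diagonals, we see that an $\HH^{k+2}$-solution is nodal if and only if each of its two data $f$ at time $\rho$ satisfies
\begin{equation}\label{sym}
f(-\xi)=-e^{b\xi}f(\xi),\qquad|\xi|\le\rho .
\end{equation}
If $b\ne0$ and $\rho\ge2\pi$, we use \eqref{sym} at $\xi\in[0,2\pi]$ and at $\xi-2\pi$. Periodicity gives $(1-e^{-2\pi b})f(\xi)=0$, so $f=0$.

If $b=0$, every odd $f$ satisfies \eqref{sym}. If $\rho<2\pi$, so does the periodization of $e^{-b\xi/2}\chi(\xi)$, for every smooth odd $\chi$ supported in $|\xi|<\min\{\pi,2\pi-\rho\}$. In both cases, the data $(0,f)$ yield an infinite dimensional annihilator.
\end{proof}

For actuators satisfying \textit{(H2)} and $T>T_*$, we do not decide the case of a nonconstant drift which is $\rH^k$ on some interval.

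\subsection{The number of actuators}
Let $\mathcal{E}$ be the set of $b\in\rL^\infty(J;\R)$ for which there is a nonzero nodal solution with finitely many Fourier modes. For instance, the solution $\sin t\sin\xi$ shows that $0\in\mathcal{E}$.

\begin{thm}\label{thm:number}
Let $T>0$ and $s\in\R$.
\begin{itemize}
\item[(i)] The least rank of an operator $\rB$ for which \eqref{sys} is state controllable is one if $b\notin\mathcal{E}$, and two if $b\in\mathcal{E}$.
\item[(ii)] Every $b\in\mathcal{E}$ is analytic at every point of $J$.
\item[(iii)] If $T<2\pi$, then $\mathcal{E}$ is dense in $\rC(J;\R)$.
\end{itemize}
\end{thm}
\begin{proof}
Assertion (ii) follows from Theorem \ref{thm:reg}.

\medskip\noindent\textbf{Step (1):} \emph{Rank two suffices, and is needed if $b\in\mathcal{E}$.} Let $g$ be analytic and satisfy \textit{(H0)}, and put $\rB(u_1,u_2)=u_1g+u_2g'$. If $\varphi$ is invisible, then $z=g*\varphi$ and $z_\xi=g'*\varphi$ are nodal. Hence $z=0$ in $D_{T/2}$. Analyticity in $\xi$ gives $z=0$, and so $\varphi=0$.

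Now let $z\ne0$ be nodal with finitely many modes, and let $g$ be any actuator satisfying the necessary condition \textit{(H0)}. Then $\widehat\varphi(t,n)=\widehat z(t,n)/\widehat g(n)$ defines a nonzero invisible solution.

\medskip\noindent\textbf{Step (2):} \emph{Rank one suffices if $b\notin\mathcal{E}$.} We use rapidly decreasing weights to pass from finite to infinite linear independence, in the spirit of Erd\H{o}s and Straus \cite{ES}. Let $\norm{\varphi}$ be the $\HH^{1-s}$-norm of the initial data of a solution $\varphi$, and let $\varphi_N$ be its part with frequencies $|n|=N$. The solutions of degree at most $N$ form a finite dimensional space, and $b\notin\mathcal{E}$. So there are $\delta_N,C_N>0$ such that, on that space,
$$\delta_N\norm{z}\le\max_{t\in J}|z(t,0)|\le C_N\norm{z}.$$
Choose $0<\gamma_M\le e^{-M}$ successively so that $\gamma_MC_M\le3^{N-M}\gamma_N\delta_N$ for all $N<M$, and set $\widehat g(n)=\gamma_{|n|}$.

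Let $\varphi$ be invisible, that is, $\sum_M\gamma_M\varphi_M(t,0)=0$ on $J$. Since $\norm{\varphi_M}\to0$, we can choose $N$ maximizing $\norm{\varphi_N}$. Then
$$\gamma_N\delta_N\norm{\varphi_N}\le\max_{t\in J}\Big|\sum_{M\le N}\gamma_M\varphi_M(t,0)\Big|\le\sum_{M>N}\gamma_MC_M\norm{\varphi_M}\le\frac12\gamma_N\delta_N\norm{\varphi_N}.$$
Thus $\varphi=0$, and (i) is proved.

\medskip\noindent\textbf{Step (3):} \emph{Density.} We work with real functions. It suffices to approximate the restriction to $J$ of a function $b_0\in\rC_c^\infty(\R)$. Apply Lemma \ref{lem:side}, for every $k$, to $b_0$ and to a function $v$ equal to $1$ on $J$. Multiply the data of $z^v$ at time $T/2$ by a smooth cutoff which equals $1$ on $[-T/2,T/2]$ and is supported in $(-\pi,\pi)$, and periodize them. By Lemma \ref{lem:char}(i), the resulting solution $z^0$ is nodal and $z^0_\xi(\cdot,0)=1$ on $J$. Its data $d_0$ at time $0$ are smooth and vanish at $\xi=0$.

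For $d\in\HH^3$ and $b\in\rC(J)$, let $z$ be the solution of \eqref{free} with initial data $d$, and put
$$\Psi(d,b)=z_{\xi\xi}(\cdot,0)+bz_\xi(\cdot,0)\in\rC(J).$$
The map $\Psi$ is of class $\rC^1$, and $\Psi(d_0,b_0)=0$. Moreover,
$$\partial_b\Psi(d_0,b_0)\beta=\beta+\mathcal{V}\beta,\qquad\mathcal{V}\beta=(w_{\xi\xi}+b_0w_\xi)(\cdot,0),$$
where $w$ solves $w_{tt}=w_{\xi\xi}+b_0w_\xi+\beta z^0_\xi$ with zero initial data. The energy estimate in $\HH^3$ gives $|(\mathcal{V}\beta)(t)|\le C\int_0^t|\beta|$. Hence $\norm{\mathcal{V}^j}\le(CT)^j/j!$, and $\mathrm{I}+\mathcal{V}$ is invertible. The implicit function theorem provides a continuous map $d\mapsto b(d)$ near $d_0$, with $b(d_0)=b_0$ and $\Psi(d,b(d))=0$.

Let $d_N$ be the $N$th Fourier partial sum of $d_0$ minus its value at $\xi=0$. Then $d_N\to d_0\ne0$ in $\HH^3$. For large $N$, the solution with data $d_N$ and drift $b(d_N)$ is nonzero and has finitely many modes. Its trace on $\xi=0$ has zero initial data and zero second derivative, so the solution is nodal. Hence $b(d_N)\in\mathcal{E}$, and $b(d_N)\to b_0$ uniformly.
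\end{proof}

\begin{rem}
Even for the position alone, positivity of $b$ cannot replace the hypothesis of Theorem \ref{thm:main}(i). Let $T<\pi$. For small $\eps>0$, the contraction principle gives a positive solution $\gamma\in\rC([0,T])$ of
$$\gamma(\tau)=\frac{\sin\tau}{\tau}-\frac{\eps^2}{\tau}\int_0^\tau\sin(\tau-\sigma)\frac{\sigma}{\gamma(\sigma)}\dd\sigma .$$
Thus $(\tau\gamma)''+\tau\gamma=-\eps^2\tau/\gamma$. Put $\tau=T-t$ and $b(t)=\eps/\gamma(\tau)>0$. Then
$$z=\tau(\cos\xi-1)+\eps^{-1}\tau\gamma(\tau)\sin\xi$$
is a nodal solution with $z(T,\cdot)=0$. As in Step (1) above, no single actuator gives position controllability for this drift.
\end{rem}

\section{Application}\label{appl}

As in \cite[Section 4]{ASMD}, let $\mathbb{U}=\rL^2(\T)$ and $(\rB u)(\xi)=\int_0^{2\pi}K(\zeta,\xi)u(\zeta)\dd\zeta$ for $0<\xi<2\pi$.

\begin{Ex}
We consider position controllability in $\rL^2(\T)$, so that $s=0$. For the kernel $K=1+\xi^2+\zeta^2$ proposed in \cite{ASMD}, the range of $\rB$ is spanned by $1$ and $g(\xi)=\xi^2$. We have
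$$\widehat g(0)=\frac{4\pi^2}{3},\qquad\widehat g(n)=\frac{2\pi i}{n}+\frac{2}{n^2}\quad(n\ne0),$$
so \textit{(H2)} holds with $k=0$. If $\varphi(T)=0$, the mean of $\varphi(t)$ is a multiple of $T-t$. The constant actuator therefore imposes only one more linear condition on $\varphi$, and it cannot remove an infinite dimensional annihilator.

By Theorem \ref{thm:time}, the system is not position controllable for $T\le\pi$, whatever the drift. By Proposition \ref{prop:const}, for a constant drift it is position controllable if and only if $b\ne0$ and $T\ge2\pi$. In particular, for this kernel the linear controllability hypothesis of \cite{ASMD} is a real restriction on $b$ and $T$.

For the centered kernel $K=1+(\xi-\pi)^2+(\zeta-\pi)^2$, we have $g(\xi)=(\xi-\pi)^2$, with $\widehat g(0)=\pi^2/3$ and $\widehat g(n)=2/n^2$ for $n\ne0$. Now $k=1$. The system is position controllable at $T=\pi$ if and only if $b$ is nowhere $\rH^1$. Every continuous nowhere differentiable drift has this property.
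\end{Ex}

\begin{Ex}
Let $K(\zeta,\xi)=g(\zeta)g(\xi)$ with $g(\xi)=e^{\cos\xi}$. This kernel has rank one. The function $g$ is analytic, and the exponential series shows that its Fourier coefficients are positive. Suppose that $b$ is not analytic at some point of $J$. We apply Theorem \ref{thm:main} with $s=1$ and take real parts. It follows that real controls reach a dense set of positions in $\mathbb{X}_p=\rL^p(\T;\R)$, $2\le p<\infty$.

A standard fixed point argument extends this to bounded nonlinearities. Consider
\begin{equation}\label{semi}
y=y^0+\mathcal{Q}\big[ug+f(y)\big],\qquad(\mathcal{Q}h)(t)=\int_0^t\mathcal{S}(t,\sigma)h(\sigma)\dd\sigma ,
\end{equation}
where $y^0\in\rC(J;\mathbb{X}_p)$ is given and $f:\rC(J;\mathbb{X}_p)\to\rL^1(J;\mathbb{X}_2)$ is continuous with bounded range. This covers the delay term $k_0\cos(2\pi t/T)\sin y(t-r,\xi)$ of \cite{ASMD}, for real solutions with a prescribed history. In the presence of impulses, one takes for $J$ the interval after the last impulse and uses no control before it. We do not treat nonlocal initial conditions.

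Fix $x_T\in\mathbb{X}_p$ and $\eps>0$. The operator $\mathcal{Q}$ maps bounded subsets of $\rL^1(J;\mathbb{X}_2)$ to bounded subsets of $\rC(J;\rH^1)\cap\rC^1(J;\rL^2)$, and these are relatively compact in $\rC(J;\mathbb{X}_p)$. Hence the vectors
$$\omega(y)=x_T-y^0(T)-(\mathcal{Q}f(y))(T)$$
lie in a compact set $\Omega\subset\mathbb{X}_p$. The density just proved and a finite partition of unity give a continuous map $\kappa:\Omega\to\rL^2(J;\R)$ such that $\norm{\mathcal{Q}[\kappa(\omega)g](T)-\omega}_{\mathbb{X}_p}<\eps$ on $\Omega$. The map
$$y\mapsto y^0+\mathcal{Q}\big[\kappa(\omega(y))g+f(y)\big]$$
is continuous with relatively compact range, so it has a fixed point by Schauder's theorem. This fixed point solves \eqref{semi} with $u=\kappa(\omega(y))$, and $\norm{y(T)-x_T}_{\mathbb{X}_p}<\eps$. Thus one scalar control steers the position of the semilinear system arbitrarily close to any target, on any interval containing a point where the drift is not analytic.
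\end{Ex}

\end{document}
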